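# How many principal components match a random projection? The Bayes error of two Gaussian or log-concave classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Principal component analysis (PCA) and random projection are the standard ways of reducing dimension without labels. We ask how many principal components are needed to classify as well as a $k$-dimensional random projection. We consider two equally likely classes, apply PCA to the population total covariance, and keep $K$ scores together with the norm of the residual. For Gaussian classes, the expected amount by which the Bayes error of these features exceeds that of the random projection is of order $\min\{1,k/\sqrt K\}$ in the worst case over all parameters and ambient dimensions. No other deterministic, covariance-based choice of subspace improves this order. We also determine the worst case for each given spectrum, up to constant factors in its value and in $k$. For two arbitrary log-concave classes, we prove that $k^2$ components still suffice up to logarithmic factors. The proof rests on a central limit theorem in total variation for projections of a log-concave vector in the presence of a dependent summand.

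**Keywords** Dimensionality reduction · Quadratic discriminant analysis · Principal component analysis · Random projection · Log-concave distributions

## 1 Introduction

High-dimensional data are often compressed before any labels are used. PCA keeps the directions of largest variance, whereas a random projection (RP) ignores the data altogether. One expects PCA to lose less, and experiments tend to agree [1–3]. Yet PCA can discard exactly the directions that separate the classes [4, 5].

Palias and Kabán [1] studied both methods for Quadratic Discriminant Analysis (QDA). They bounded the Bayes error under each method without reference to the ambient dimension, and PCA did better in their simulations. They also noted that their PCA bound leaves the role of intrinsic dimension unclear. Separate upper bounds cannot rank two methods, so a basic question remains: when is PCA guaranteed to classify as well as RP?

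We answer this by comparing the two Bayes errors directly. PCA must first be given one extra feature, the norm of the residual, since otherwise no dimension-free guarantee is possible. With that feature, and for two equally likely Gaussian classes, $K\gg k^2$ components match $k$ random features up to a vanishing additive error. If $K\ll k^2$, there are Gaussian classes for which RP is almost perfect and PCA is no better than guessing. The same threshold holds, up to logarithmic factors, for two log-concave classes.

Section 2 gives the setting and earlier work. Section 3 states and proves the results, Sect. 4 gives examples, and Sect. 5 concludes. Supporting lemmas are in the appendix.

## 2 Background

### 2.1 The model

The label $Y$ is uniform on $\{0,1\}$. Given $Y=y$, the feature vector $X\in\mathbb R^d$ has mean $\mu_y$ and covariance $\Sigma_y$, which may be singular. In the QDA model both classes are Gaussian. More generally, a distribution is *log-concave* if it has a density $e^{-\psi}$, with $\psi$ convex, on some affine subspace. Examples include Gaussians, uniform distributions on convex bodies, and affine images of independent exponential or logistic variables.

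We centre the data, so that $\mu_0+\mu_1=0$. The total covariance and the class second moments satisfy

$$S:=\mathbb E XX^T=\tfrac12(\Sigma_0+\Sigma_1)+\mu_0\mu_0^T,\qquad S_y:=\Sigma_y+\mu_y\mu_y^T\preceq 2S. \tag{1}$$

When the means are equal, $S$ is the pooled covariance used in [1]. By restricting to its range, we take $S$ to be positive definite. Let $\lambda_1\ge\dots\ge\lambda_d$ be its eigenvalues, and put $\lambda_i=0$ for $i>d$. Fix any corresponding orthonormal eigenbasis $u_1,\dots,u_d$. Let $\Pi_j$ be the orthogonal projector onto the span of $\{u_i:i>j\}$. The PCA features are

$$T_K(x)=\big(u_1^Tx,\dots,u_K^Tx,\ \|\Pi_Kx\|\big),$$

with $T_K(x)=x$ if $K\ge d$. The last coordinate is the residual statistic used in process control and computer vision [6, 7].

Let $R\in\mathbb R^{k\times d}$ have independent $\mathcal N(0,1)$ entries. Write $e_K$ for the Bayes error based on $T_K(X)$, and $e(R)$ for the Bayes error based on $RX$ with $R$ fixed. Orthonormalising the rows of $R$ does not change $e(R)$, so random orthogonal projection is covered too. We study

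$$\mathrm{Gap}(k,K)=\mathbb E_R\,\big(e_K-e(R)\big)_+ .$$

A small gap means that PCA nearly matches most realisations of the random projection.

### 2.2 Related work

The closest works are [1] and Lartigue and Mukherjee [3]. The latter compare PCA and RP for Gaussian classes with different covariances, using the Bhattacharyya bound and extensive numerical enumeration, and their findings favour PCA. Deb et al. [8] observe that the RP bound of [1] can be uninformative when the classes share their means, traces and top eigenvalues. Reboredo et al. [9] count the measurements needed for low-rank Gaussian classes as the noise vanishes. Vogelstein et al. [10] compare PCA with supervised projections through the Chernoff information, and Slawski [11] compares PCA with RP in least squares regression. We know of no earlier dimension-free inequality between the Bayes errors of PCA and RP that holds for all pairs of Gaussians.

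Sao [12] shows that, at an isotropic Gaussian, RP retains a fraction of about $(k/d)^2$ of the Fisher information on covariance shape. The same effect drives our lower bound when the spectrum is flat.

Our log-concave result builds on the near-Gaussianity of random projections [13, 14]. Computing the second moment of a projected density through two copies of the input is an established method; see Reeves [15]. Here the projected residual depends on the retained components, and we need $k$ almost as large as the square root of its effective rank. We handle this with stochastic localisation [16, 17] and the estimates of Klartag and Lehec [18, 19]. The use of localisation to transfer Gaussian concentration to log-concave measures also appears in [20].

### 2.3 Our contributions

All results concern two equally likely classes and the features $T_K$.

1. For Gaussian classes, we bound the gap by an explicit function of the spectrum of $S$, which is at most a constant times $k/\sqrt K$ (Theorem 1).
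2. For every spectrum, we construct Gaussian classes that attain this bound, when it is below one, up to constant factors in its value and in $k$ (Theorem 2).
3. For all log-concave classes, we bound the gap by a constant times $(k^2/K)^{1/9}\log K$ (Theorem 3).

## 3 Results

**Notation 1** *The letters $C,c$ denote positive universal constants, which may change between occurrences. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\lambda_i(\cdot)$ the $i$-th largest eigenvalue. We put*

$$t(\Sigma)=\sum_{i>k+4}\lambda_i(\Sigma).$$

*The vector $Z\sim\mathcal N(0,I_k)$ is independent of the data and of the projection. Total variation distance is $d_{TV}$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Distances between random vectors refer to their laws, with all random matrices held fixed.*

The spectrum enters through the following quantity.

**Definition 1** For real $0<m<d$, let $\nu>0$ solve $\sum_i\min\{1,\lambda_i/\nu\}=m$. For $m\ge d$, let $\nu=\lambda_d$. Define

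$$a_i=\min\{1,\lambda_i/\nu\},\qquad \omega_m(K)^2=a_{K+1}+\sum_{i\ge1}a_i\,a_{K+i}.$$

The weights $a_i$ share a budget of $m$ dimensions in proportion to variance, with at most one unit per direction. If $m$ is at most the effective rank $\operatorname{tr}S/\lambda_1$, then $a_i=m\lambda_i/\operatorname{tr}S$. The weights decrease and sum to at most $m$, so

$$\omega_m(K)^2\le(m+1)a_{K+1}\le\frac{m(m+1)}{K+1}. \tag{2}$$

We will also use the matrices $J_\nu=\sum_iu_iu_i^T/\max\{\lambda_i,\nu\}$, for $\nu>0$. By (1),

$$J_\nu\preceq I/\nu,\qquad J_\nu^{1/2}S_yJ_\nu^{1/2}\preceq2I. \tag{3}$$

Both upper bounds come from imitating the random projection using only the PCA features. Let $P_y^R$ be the law of $RX$ in class $y$.

**Lemma 1** (Resampling) *Let $0\le j\le K$ and $R'=R(I-\Pi_j)+R''\Pi_j$, where $R''$ is an independent copy of $R$. For every $R$,*

$$e_K\le e(R)+\tfrac12\sum_y\mathbb E_{R''}\,d_{TV}(P_y^R,P_y^{R'}), \tag{4}$$

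$$\sqrt{e_K}\le\sqrt{e(R)}+\Big(\tfrac12\sum_y\mathbb E_{R''}\,H^2(P_y^R,P_y^{R'})\Big)^{1/2}. \tag{5}$$

*Proof* Given $R$ and $X$, the vector $R'X$ has law $\mathcal N(R(I-\Pi_j)X,\|\Pi_jX\|^2I_k)$. This law depends on $X$ only through $T_K(X)$. Applying the Bayes rule for $RX$ to $R'X$ is therefore a randomised classifier based on $T_K(X)$, and its error is at least $e_K$. This gives (4). Inequality (5) follows from the triangle inequality in $L^2$, applied to the square roots of the densities on the set where that rule errs. ∎

### 3.1 An upper bound for QDA

**Theorem 1** (Upper bound for Gaussian classes) *For any two equally likely Gaussian classes and all $k,K\ge1$,*

$$\mathrm{Gap}(k,K)\le C\,\omega_{24k}(K).$$

*In particular, $\mathrm{Gap}(k,K)\le Ck/\sqrt K$.*

The class covariances need not commute or be comparable. The proof plays two estimates against each other. If both classes have substantial variance beyond their own top $k$ directions, resampling barely changes the projected distributions. If one class does not, the PCA features already separate the classes.

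*Proof of Theorem 1* Take $\nu$ and $a_i$ from Definition 1 with $m=24k$, and write $\omega=\omega_m(K)$ and $\Pi=\Pi_K$. The claim is trivial if $K\ge d$ or $a_{K+1}=1$. We may thus assume $0<\lambda_{K+1}<\nu$ and $\sum_ia_i=24k$. Put

$$h=\min\Big\{1,\ \frac{t(\Sigma_0)}{k\nu},\ \frac{t(\Sigma_1)}{k\nu}\Big\}.$$

*Step 1: the effect of resampling.* We show that if $h>0$ and $j=K$, then for each class

$$\mathbb E\,H^2(P_y^R,P_y^{R'})\le C\omega^2/h^2. \tag{6}$$

Drop the subscript $y$. Let $\Omega=R\Sigma R^T$ and $P=\Sigma^{1/2}R^T\Omega^{-1}R\Sigma^{1/2}$. A path of Gaussians with mean $v$ and covariance $\Omega$ has Fisher information

$$\dot v^T\Omega^{-1}\dot v+\tfrac12\|\Omega^{-1/2}\dot\Omega\,\Omega^{-1/2}\|_F^2 .$$

When the $l$-th row of $R$ moves in direction $u_i$, the Fisher information of $\mathcal N(R\mu,\Omega)$ is therefore at most

$$(\Omega^{-1})_{ll}\Big[(u_i^T\mu)^2+2u_i^T\Sigma^{1/2}P\Sigma^{1/2}u_i\Big].$$

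The derivative of the square root of the density has squared $L^2$ norm equal to a quarter of the Fisher information. Apply the Gaussian Poincaré inequality to this $L^2$-valued function of the entries of $Ru_i$, $i>K$. This yields

$$\mathbb EH^2\le\tfrac12\,\mathbb E\Big[\operatorname{tr}\Omega^{-1}\Big(\|\Pi\mu\|^2+2\operatorname{tr}(\Sigma^{1/2}\Pi\Sigma^{1/2}P)\Big)\Big].$$

To justify differentiation, first replace $\Omega$ by $\Omega+\epsilon I$, which only lowers the right side, and then let $\epsilon\downarrow0$.

By (1), we have $\|\Pi\mu\|^2\le2\nu a_{K+1}$, $\lambda_i(\Sigma^{1/2}\Pi\Sigma^{1/2})\le2\nu a_{K+i}$ and $\lambda_i(\Sigma)\le2\lambda_i$. Since $t(\Sigma)\ge hk\nu$, Lemma A1 gives $\mathbb E\operatorname{tr}\Omega^{-1}\le3/(h\nu)$. It also shows that the $i$-th eigenvalue of $\mathbb E[(\operatorname{tr}\Omega^{-1})P]$ is at most $18a_i/(h^2\nu)$. Von Neumann's trace inequality now gives (6).

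*Step 2: a direct classifier.* Put $b=h+a_{K+1}$. We show that

$$e_K\le Cb^2. \tag{7}$$

We may assume $b<1$ and, by symmetry, $t(\Sigma_0)=hk\nu$. Then $S_0=A+B$ with $A,B\succeq0$, $\operatorname{rank}A\le k+5$ and $\operatorname{tr}B=hk\nu$.

Let $Q$ project onto the orthogonal complement of $(I-\Pi)J_\nu^{1/2}\operatorname{range}(A)$, and let $F=\|QJ_\nu^{1/2}X\|^2$. This statistic is a function of the first $K$ scores plus $\|\Pi X\|^2/\nu$, so it can be computed from $T_K(X)$. Writing $\mathbb E_y$ for expectation in class $y$,

$$\mathbb E_0F\le\frac{\operatorname{tr}(\Pi A\Pi)+\operatorname{tr}B}{\nu}\le2(k+5)a_{K+1}+hk\le12kb.$$

The matrix $J_\nu^{1/2}SJ_\nu^{1/2}$ has eigenvalues $a_i\le1$. Hence $\mathbb E_0F+\mathbb E_1F\ge2(24k-k-5)\ge36k$, and so $\mathbb E_1F\ge24k$.

Predict class 1 when $F>k\sqrt b$. Gaussian moment comparison gives $\mathbb E_0F^4\le C(kb)^4$, so the error in class 0 is at most $Cb^2$.

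In class 1, by (3), the covariance of $QJ_\nu^{1/2}X$ has eigenvalues $\gamma_i\le2$ with $\sum_i\gamma_i\ge24k-2$. By concavity of the logarithm,

$$\mathbb E_1e^{-sF}\le\prod_i(1+2s\gamma_i)^{-1/2}\le(1+4s)^{-5k}\qquad(s>0).$$

Taking $s=b^{-1/2}$ bounds the error in class 1 by $e^k(\sqrt b/4)^{5k}\le b^2$. This proves (7).

*Step 3: conclusion.* If $h<a_{K+1}$, then (7) gives $e_K\le Ca_{K+1}^2\le C\omega$. Otherwise $h>0$ and $\sqrt{e_K}\le Ch$. By (5) and (6),

$$\mathrm{Gap}(k,K)\le2\sqrt{e_K}\ \mathbb E\big(\sqrt{e_K}-\sqrt{e(R)}\big)_+\le Ch\cdot\frac{\omega}{h}=C\omega .$$

The last assertion of the theorem follows from (2). ∎

### 3.2 A matching lower bound for QDA

**Theorem 2** (Lower bound for every spectrum) *For every positive definite $S$, every choice of its eigenbasis, and all $k,K\ge1$, there are two equally likely Gaussian classes with total covariance $S$ such that*

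$$e_K=\frac12,\qquad \mathbb E\,e(R)\le\frac1{2+c\,\omega_{k/4}(K)}.$$

The worst gap over Gaussian classes with total covariance $S$ therefore lies between $c\min\{1,\omega_{k/4}(K)\}$ and $C\min\{1,\omega_{24k}(K)\}$. The two terms of $\omega^2$ correspond to two ways of hiding the label from PCA. One shifts the mean along the first discarded direction. The other correlates direction $i$ with direction $K+i$, with a sign that depends on the class.

*Proof of Theorem 2* Take $\nu$, $a_i$ and $\omega$ with $m=k/4$. If $K\ge d$, then $\omega=0$ and identical classes suffice, so assume $K<d$. Work in the basis $(u_i)$ and write $X=S^{1/2}\xi$. Observing $RX$ is equivalent to observing $P\xi$, where $P$ projects onto the row space of $RS^{1/2}$.

*Step 1: the diagonal of $P$.* We claim that, for each $i$,

$$\Pr\{P_{ii}<ca_i\}\le2e^{-7k}. \tag{8}$$

If $k\ge d$, then $P=I$. Otherwise let $g_l$ be the columns of $R$, and put $\Omega_{-i}=\sum_{l\ne i}\lambda_lg_lg_l^T$ and $x=g_i^T\Omega_{-i}^{-1}g_i$. Then $P_{ii}=\lambda_ix/(1+\lambda_ix)$.

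At most $k/4$ indices have $\lambda_l>\nu$, and the other eigenvalues sum to at most $k\nu/4$. Let $D$ be the contribution of these other indices to $\Omega_{-i}$. By convexity,

$$\mathbb E\exp\big(\operatorname{tr}D/(k\nu)\big)\le\mathbb E\exp(\chi_k^2/4)=2^{k/2}.$$

Thus $\operatorname{tr}D\le8k^2\nu$ except with probability $e^{-7k}$. In that case $D$ has at most $k/4$ eigenvalues above $32k\nu$, so $\Omega_{-i}$ has at most $k/2$. Conditionally, $x$ then dominates $\chi^2_{\lceil k/2\rceil}/(32k\nu)$. For small enough $c$, this exceeds $c/\nu$ except with probability $e^{-7k}$, which proves (8).

*Step 2: the case $a_{K+1}\ge\omega^2/2$.* Here $\omega\le\sqrt2$. Put $u=u_{K+1}$, and let the classes be $\xi\sim\mathcal N(\pm u/2,\ I-uu^T/4)$. Changing the sign of coordinate $K+1$ swaps the classes and preserves $T_K$, so $e_K=1/2$. The sign of $u^TP\xi$ has error at most $\Phi(-\|Pu\|/2)$, where $\Phi$ is the standard normal distribution function. By (8), $\mathbb Ee(R)\le1/2-c\omega$, which suffices.

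*Step 3: the remaining case.* The pairs $\{i,K+i\}$ form disjoint paths, so they split into two matchings. One of these, $\mathcal M$, satisfies $\sum_{\{i,j\}\in\mathcal M}a_ia_j\ge\omega^2/4$. For signs $\varepsilon_{ij}$, let the classes be $\xi\sim\mathcal N(0,I\pm\Delta)$, where

$$\Delta=\sum_{\{i,j\}\in\mathcal M}\varepsilon_{ij}A_{ij},\qquad A_{ij}=\tfrac12(u_iu_j^T+u_ju_i^T).$$

Change the sign of the coordinate with the larger index in each pair. This swaps the classes and preserves $T_K$, so again $e_K=1/2$.

Choose the signs independently and uniformly, and put $N=\|P\Delta P\|_F$. Then

$$v^2:=\mathbb E_\varepsilon N^2=\tfrac12\sum_{\{i,j\}\in\mathcal M}(P_{ii}P_{jj}+P_{ij}^2).$$

Weight each pair by $a_ia_j$. By (8) and Markov's inequality, except with probability $8e^{-7k}$, at least half of the weight lies on pairs with $P_{ii}P_{jj}\ge c^2a_ia_j$. On this event $v\ge c\omega$.

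The Gram matrix of the matrices $PA_{ij}P$ has trace $v^2$. Its norm is at most $1/2$, because the $A_{ij}$ are orthogonal with squared Frobenius norm $1/2$. Hence $\operatorname{Var}_\varepsilon N^2\le\min\{2v^4,v^2\}$. The Paley–Zygmund and Chebyshev inequalities give

$$\Pr_\varepsilon\{N\ge v/2\}\ge\max\{c,\ 1-C/v^2\}.$$

Now apply Lemma A2 on the range of $P$, and use $\omega^2\le1+k$ to absorb the term $8e^{-7k}$. We obtain

$$\mathbb E_\varepsilon\mathbb E_R\,e(R)\le\min\Big\{\tfrac12-c\min\{1,\omega\},\ \frac C{\omega^2}\Big\}\le\frac1{2+c\omega}.$$

Some fixed choice of signs satisfies the same bound. ∎

**Corollary 1** (The quadratic law) *Over all dimensions and all pairs of equally likely Gaussian classes,*

$$c\min\{1,k/\sqrt K\}\le\sup\mathrm{Gap}(k,K)\le C\min\{1,k/\sqrt K\}.$$

*If $k\to\infty$ and $K=o(k^2)$, there are Gaussian classes with $e_K=1/2$ and $\mathbb Ee(R)\to0$. Both lower bounds remain true if the principal subspace in $T_K$ is replaced by any $K$-dimensional subspace that is a deterministic function of $S$.*

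*Proof* The upper bound is Theorem 1. For the rest, apply Theorem 2 with $S=I$ and $d=2\max\{K,k\}$. Then $a_i=k/(4d)$ for $i\le d$, so $\omega_{k/4}(K)^2\ge\min\{k^2/K,k\}/64$. Every $K$-dimensional subspace is a principal subspace of $I$. ∎

### 3.3 Log-concave classes

The proof of Theorem 1 uses the explicit form of the projected densities. The threshold itself does not depend on Gaussianity.

**Theorem 3** (Upper bound for log-concave classes) *For any two equally likely log-concave classes, and all $k\ge1$ and $K\ge2$,*

$$\mathrm{Gap}(k,K)\le C\,(k^2/K)^{1/9}\log K.$$

The gap is thus at most $\epsilon$ once $K\ge C_\epsilon k^2\log^9(2k)$, where $C_\epsilon$ depends only on $\epsilon$. By Corollary 1, the power $k^2$ cannot be lowered.

We need two preliminary results. The first limits how much conditioning on $k$ variables can inflate a second-moment matrix.

**Lemma 2** *Let $(U,V)$ be log-concave in $\mathbb R^n\times\mathbb R^k$, with $\mathbb EUU^T\preceq I$ and $n\ge\max\{k^2,3\}$. Then*

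$$\mathbb E\,\big\|\mathbb E[UU^T\mid V]\big\|_F\le C\sqrt n\,\log^3n.$$

*Proof* Write $U=L+AU_0$, where $L$ is the best affine predictor of $U$ from $V$, $\|A\|\le1$, and $U_0$ is isotropic (centred, with identity covariance) and uncorrelated with $V$. The matrix $\mathbb ELL^T\preceq I$ has rank at most $k+1$, so $\mathbb E\|L\|^2\le k+1$. Also, $UU^T\preceq2LL^T+2AU_0U_0^TA^T$. After normalising $V$, it therefore suffices to treat an isotropic pair $(U,V)$ of dimensions at most $n$ and $k$.

Represent $U=\int_0^\infty A_s\,dB_s$ as in Lemma A3(e), and let $s_0=c'/\log^2n$ with $c'$ small. Then

$$\mathbb E\int_0^{s_0}\|A_s\|^2\,\mathbb I\{\|A_s\|\ge2\}\,ds\le\int_0^{s_0}s^{-2}e^{-c/s}\,ds\le Cn^{-4}.$$

Put $\kappa=4s_0+1+1/s_0\le C\log^2n$. The event $E=\{\int_0^\infty\|A_s\|^2ds\le\kappa\}$ has probability at least $1-Cn^{-4}$. The exponential supermartingale gives

$$\mathbb E\big[\mathbb I_E\,e^{\theta^TU}\big]\le e^{\kappa\|\theta\|^2/2}\quad\text{for all }\theta.$$

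Let $Q\succeq0$ with $\|Q\|_F\le1$. Averaging over $\theta\sim\mathcal N(0,Q/(2\kappa))$ yields

$$\mathbb E\big[\mathbb I_E\,e^{U^TQU/(4\kappa)}\big]\le\det(I-Q/2)^{-1/2}\le e^{\sqrt n/2}. \tag{9}$$

The quantity to be bounded equals $\mathbb E\,U^TQ(V)U$, where $Q(V)$ is $\mathbb E[UU^T\mid V]$ divided by its Frobenius norm. Let $V'$ be $V$ plus independent $\mathcal N(0,n^{-12}I)$ noise. By Lemma A4, the laws of $(U,V)$ and $(U,V')$ are within $Cn^{-4}$ in total variation. Since $\mathbb E\|U\|^4\le Cn^2$, the Cauchy–Schwarz inequality shows that replacing $V$ by $V'$ and inserting $\mathbb I_E$ changes the expectation by at most $C$.

The mutual information between $(U,\mathbb I_E)$ and $V'$ is at most that between $V$ and $V'$, which is at most $\frac k2\log(1+n^{12})$. The Donsker–Varadhan inequality and (9) now give

$$\mathbb E\big[\mathbb I_E\,U^TQ(V')U\big]\le4\kappa\Big(\tfrac k2\log(1+n^{12})+\log(1+e^{\sqrt n/2})\Big)\le C\sqrt n\log^3n.\qquad∎$$

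The second result is the central limit theorem. It places no restriction on the size of $V$ or on its dependence on $U$, beyond joint log-concavity.

**Proposition 1** *Let $(U,V)$ be log-concave in $\mathbb R^p\times\mathbb R^k$, with $\mathbb E\|U\|^2=1$ and $\mathbb EUU^T\preceq I/r$, where $r\ge\max\{k^2,3\}$. Let $G$ be an independent $k\times p$ standard Gaussian matrix. Then*

$$\mathbb E_G\,d_{TV}\big(V+GU+Z/r,\ V+Z\big)\le C\Big(\frac{k^2\log^8r}{r}\Big)^{1/6}.$$

*Proof* Put $W=V+Z$ and $M=\mathbb E[UU^T\mid W]$. The pair $(U,W)$ is log-concave, and so is the conditional law of $U$ given $W$.

*Step 1: two moment bounds.* In an ordered eigenbasis of $\mathbb EUU^T$, split $U$ into consecutive blocks $U_l$ of size $n=\lceil r\rceil$, padding with zeros. Let $\gamma_l$ be the top eigenvalue in block $l$. Each $\gamma_{l+1}$ is at most the average eigenvalue in block $l$, so $\sum_l\gamma_l\le2/r$.

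The Frobenius norm of a positive semidefinite matrix is at most the sum of the Frobenius norms of its diagonal blocks. We apply Lemma 2 to each block. Also, Lemma A3(d) gives $\operatorname{Var}\|U_l\|^2\le C\gamma_l^2n\log n$. Summing over blocks,

$$\mathbb E\|M\|_F\le\beta,\qquad\mathbb E\big|\|U\|^2-1\big|\le\beta,\qquad\text{where }\beta=\frac{C\log^3r}{\sqrt r}.$$

Since $\mathbb E[\|M^{1/2}U\|^2\mid W]=\|M\|_F^2$, we also have $\mathbb E\|M^{1/2}U\|\le\beta$. For $a\ge\beta$, define the event

$$\mathcal G=\Big\{\|M^{1/2}U\|\le a,\quad\big|\|U\|^2-1\big|\le a,\quad\|Z\|^2\le8k\log r\Big\}.$$

Then $\Pr(\mathcal G^c)\le2\beta/a+1/r$.

*Step 2: reduction to a second moment.* Let $\varphi_\delta$ be the density of $\mathcal N(0,\delta^2I_k)$, and put $L=\varphi_{1/r}(Z-GU)/\varphi_1(Z)$. For fixed $G$, the density of $V+GU+Z/r$ relative to the law of $W$ is $\mathbb E[L\mid W]$. The total variation distance therefore equals $\mathbb E(1-\mathbb E[L\mid W])_+$, which is at most

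$$\Pr(\mathcal G^c)+\mathbb E\,\big|\mathbb E[(L-1)\mathbb I_{\mathcal G}\mid W]\big|.$$

Let $(U',Z')$ be a conditionally independent copy of $(U,Z)$ given $W$, with corresponding $L'$ and $\mathcal G'$. The average over $G$ of the last term is at most the square root of

$$\mathbb E\big[\mathbb I_{\mathcal G}\,\mathbb I_{\mathcal G'}\ \mathbb E_G(L-1)(L'-1)\big]. \tag{10}$$

*Step 3: the Gaussian integral.* Let $\Gamma$ be the $2\times2$ Gram matrix of $(U,U')$ plus $r^{-2}I_2$. Let $\Xi$ be the Gram matrix of $(Z,Z')$. Integrating over the rows of $G$ gives

$$\mathbb E_GLL'=(\det\Gamma)^{-k/2}\exp\big(\tfrac12\operatorname{tr}[(I-\Gamma^{-1})\Xi]\big).$$

Work on $\mathcal G\cap\mathcal G'$, and let $\Lambda=Ck\log r$ with $C$ large. If $\|\Gamma-I\|\le1/2$, the logarithm of this expression is at most $\Lambda\|\Gamma-I\|$ in absolute value. In all cases $\Gamma\succeq r^{-2}I$, so the expression is at most $r^{10k}\le e^{\Lambda/2}$. Since $\|\Gamma-I\|\le2a+|U^TU'|$, we obtain

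$$|\mathbb E_GLL'-1|\le e^{\Lambda(2a+|U^TU'|)}-1.$$

The same bound holds for $|\mathbb E_GL-1|$, by taking $\Gamma=\operatorname{diag}(\|U\|^2+r^{-2},1)$, and likewise for $|\mathbb E_GL'-1|$.

Given $W$ and $(U',Z')$ in $\mathcal G'$, the variable $U^TU'$ is log-concave with second moment $\|M^{1/2}U'\|^2\le a^2$. By Lemma A3(a), (10) is at most $C\Lambda a$ whenever $\Lambda a\le1/2$. The mean total variation distance is then at most

$$2\beta/a+1/r+C\sqrt{\Lambda a}.$$

We may assume that $\beta\Lambda$ is small, since the claim is trivial otherwise. Taking $a=\beta^{2/3}\Lambda^{-1/3}$ gives the bound $C(\beta\Lambda)^{1/3}$, as required. ∎

*Proof of Theorem 3* Put

$$\zeta=\frac{k^2\log^9K}{K},\qquad\theta=\zeta^{1/3},\qquad\rho=\frac K{20\log K}.$$

We must show that the gap is at most $C\zeta^{1/9}$. We may assume that $K<d$ and that $\zeta$ is below a small constant, which makes $K$ large. Write $\tau_j=\sum_{i>j}\lambda_i$ and $\tau_j^y=\mathbb E_y\|\Pi_jX\|^2$, so that $\tau_j^0+\tau_j^1=2\tau_j$. Lemmas A1 and A4 show that, in class $y$,

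$$\mathbb E_R\,d_{TV}(RX,RX+\delta Z)\le Ck^{3/2}\delta/\sqrt{t(\Sigma_y)}. \tag{11}$$

*Case 1: the residual norms separate the classes.* Suppose that $\tau_j^y<\theta\tau_j$ for some $y$ and $0\le j\le K$. The statistic $\|\Pi_jX\|$ is a function of $T_K(X)$. Compare it with $\theta^{1/3}\sqrt{\tau_j}$. Markov's inequality in class $y$, and Lemma A3(b) in the other class, give $e_K\le C\theta^{1/3}=C\zeta^{1/9}$.

From now on we assume

$$\tau_j^y\ge\theta\tau_j\quad\text{for both }y\text{ and all }0\le j\le K. \tag{12}$$

*Case 2: some residual has large effective rank.* Suppose that $\tau_j\ge\rho\lambda_{j+1}$ for some $0\le j\le K$. Fix a class $y$, condition on $R(I-\Pi_j)$, and set

$$U=\Pi_jX\big/\sqrt{\tau_j^y},\qquad V=R(I-\Pi_j)X\big/\sqrt{\tau_j^y},\qquad r=\theta\rho/2.$$

By (1) and (12), $\mathbb EUU^T\preceq I/r$. Also $r\le K$ and $k^2\log^8K/r=40\zeta^{2/3}$, so Proposition 1 applies and its bound is $C\zeta^{1/9}$. By eigenvalue interlacing,

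$$t(\Sigma_y)\ge\tau_j^y\,t(\operatorname{Cov}U)\ge\tau_j^y\big(1-(k+5)/r\big)\ge\tau_j^y/2.$$

Thus (11) removes the term $Z/r$ at a cost of at most $Ck^{3/2}/r\le C\zeta^{1/9}$. It follows that $P_y^R$ is within $C\zeta^{1/9}$, in mean total variation, of the law of

$$R(I-\Pi_j)X+\sqrt{\tau_j^y}\,Z.$$

This law is unchanged when $R$ is replaced by $R'$. The triangle inequality and (4) finish this case.

*Case 3: the spectrum decays geometrically.* Otherwise $\tau_j<\rho\lambda_{j+1}$ for all $0\le j\le K$, and hence $\tau_{j+1}\le(1-1/\rho)\tau_j$. Let $q=\lceil(2k+11)/\theta\rceil$. Then $q\le14\sqrt K\le K/2$, so

$$\tau_K\le e^{-K/(2\rho)}\tau_q\le K^{-9}\lambda_q.$$

The matrix $J=J_{\lambda_q}$ is a nonnegative combination of $\Pi_0,\dots,\Pi_{q-1}$. Therefore (12) gives $\operatorname{tr}(JS_y)\ge\theta\operatorname{tr}(JS)\ge\theta q$. By (3), removing the mean and the top $k+4$ eigenvalues lowers this trace by at most $2(k+5)$. Using (3) once more,

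$$t(\Sigma_y)\ge\lambda_q\,t(J^{1/2}\Sigma_yJ^{1/2})\ge\lambda_q(\theta q-2k-10)\ge\lambda_q.$$

Take $j=K$ in Lemma 1 and $\delta=K^{-2}\sqrt{\lambda_q}$. By (11), adding $\delta Z$ to $RX$ or to $R'X$ costs at most $C/K$ in mean total variation. Moreover,

$$\mathbb E\,d_{TV}(RX+\delta Z,R'X+\delta Z)\le\frac{\mathbb E\|(R-R')X\|}{\delta}\le\frac{2\sqrt{k\tau_K}}{\delta}\le\frac CK.$$

By (4), the gap is at most $C/K\le C\zeta^{1/9}$. ∎

## 4 Examples

### 4.1 Polynomially decaying spectra

Let $\lambda_i=i^{-\gamma}$ with $\gamma>1$, and suppose that $24k\le K\le d/2$. For $m\in\{k/4,24k\}$, the level $\nu$ is of order $k^{-\gamma}$ and $\sum_{i\le K}a_i$ is of order $k$. Since

$$a_{2K}\sum_{i\le K}a_i\le\omega_m(K)^2\le(m+1)a_{K+1},$$

we find that $\omega_m(K)^2$ is of order $k(k/K)^\gamma$. By Theorems 1 and 2, the worst gap over Gaussian classes with this spectrum is of order

$$\min\Big\{1,\ \sqrt{k^{1+\gamma}/K^{\gamma}}\Big\},$$

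with constants depending only on $\gamma$. The threshold is at $K$ of order $k^{1+1/\gamma}$. Faster decay, and so lower intrinsic dimension, moves it from quadratic towards linear.

### 4.2 The role of the assumptions

*The residual norm cannot be dropped.* Take centred Gaussian classes with $\Sigma_y=3I_K\oplus(1+y)I_{d-K}$. The first $K$ scores are independent of the label. As $d\to\infty$, we have $R\Sigma_yR^T/d\to(1+y)I_k$, so the Bhattacharyya bound gives $\limsup\mathbb Ee(R)\le(8/9)^{k/4}$. This holds however large $K$ is.

*Some shape assumption is needed.* Let $X$ be uniform on $\{-1,1\}^d$ with $d>K$, and let $Y$ be its parity. With the coordinate eigenbasis, $e_K=1/2$. A single random feature determines $X$ almost surely, so $e(R)=0$.

*The results do not extend to three unrestricted classes.* Take the degenerate Gaussian $\mathcal N(0,I_K\oplus0)$ in $\mathbb R^{K+1}$ and two point masses at $\pm u_{K+1}/2$. The features $T_K$ cannot tell the point masses apart, while one random feature classifies perfectly.

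*There is no dimension-free bound in the other direction.* For the classes $\mathcal N(\pm bu_1,I_d)$, one principal component gives error $\Phi(-b)$. For fixed $k$ and $b$, the error $e(R)$ tends to $1/2$ as $d\to\infty$.

## 5 Conclusions

For two equally likely Gaussian classes, PCA with the residual norm needs on the order of $k^2$ components to match $k$ random features in the worst case. No other deterministic, covariance-based choice of subspace needs a smaller order. In this sense, randomising the projection can save a square root in dimension, and Gaussian random projection saves no more. For a given spectrum, $\omega_m(K)$ determines the worst-case saving. The quadratic threshold persists for two log-concave classes, up to logarithmic factors. Our lower bounds concern worst-case classes, so they are compatible with the experimental advantage of PCA reported in [1–3].

The results concern population quantities and additive differences in error. We do not claim that the logarithm or the exponent $1/9$ in Theorem 3 is optimal. It remains open whether the spectrum-dependent bound of Theorem 1 extends to all log-concave classes.

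## Appendix A: Supplementary Lemmas

**Lemma A1** (Inverse moments) *Let $\Sigma\succeq0$ with $t=t(\Sigma)>0$. Put $\Omega=R\Sigma R^T$ and $P=\Sigma^{1/2}R^T\Omega^{-1}R\Sigma^{1/2}$. Then $\mathbb E(\operatorname{tr}\Omega^{-1})^2\le(3k/t)^2$. In an eigenbasis of $\Sigma$, the matrix $\mathbb E[(\operatorname{tr}\Omega^{-1})P]$ is diagonal, and its $i$-th entry is at most*

$$\frac{3k}t\min\Big\{1,\frac{3k\lambda_i(\Sigma)}t\Big\}.$$

*Proof* As in the negative second moment identity [21], $1/(\Omega^{-1})_{ll}$ is the squared distance from row $l$ of $R\Sigma^{1/2}$ to the span of the other rows. Condition on those rows. By interlacing, this Gaussian quadratic form has eigenvalues at least $\lambda_k(\Sigma),\lambda_{k+1}(\Sigma),\dots$.

Grouping the eigenvalues in fives shows that the form dominates $\sum_{b\ge0}w_b\chi^2_{5,b}$, where $w_b=\lambda_{k+4+5b}(\Sigma)$ and $\sum_bw_b\ge t/5$. Since $\mathbb E(\chi_5^2)^{-2}=1/3$, convexity gives $\mathbb E(\Omega^{-1})_{ll}^2\le9/t^2$. The first claim follows. The inequality $\sum_bw_b\ge t/5$ survives deleting one eigenvalue of $\Sigma$. The same bound thus holds for $\Omega_{-i}=\Omega-\lambda_i(\Sigma)g_ig_i^T$, where $g_i$ is column $i$ of $R$ in the eigenbasis.

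Changing the sign of $g_i$ shows that the off-diagonal expectations vanish. For the diagonal, use $P_{ii}\le1$ for the first term of the minimum. For the second, use $P_{ii}\le\lambda_i(\Sigma)g_i^T\Omega_{-i}^{-1}g_i$ and $\operatorname{tr}\Omega^{-1}\le\operatorname{tr}\Omega_{-i}^{-1}$, and average over $g_i$. ∎

**Lemma A2** *Let $D$ be symmetric with $\|D\|\le1/2$. The Bayes error for the equally likely classes $\mathcal N(0,I\pm D)$ is at most $e^{-\|D\|_F^2/4}$, and at most $\frac12-c\min\{1,\|D\|_F\}$.*

*Proof* The Bhattacharyya bound is $\det(I-D^2)^{1/4}$, which gives the first claim. By [22, Theorem 1.1], the total variation distance between $\mathcal N(0,A)$ and $\mathcal N(0,B)$ is at least $\frac1{100}\min\{1,\|A^{-1/2}BA^{-1/2}-I\|_F\}$. This gives the second. ∎

Log-concavity is preserved by affine maps, by independent products and by conditioning on linear functions. We also use the following known results.

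**Lemma A3** *Let $U$ be log-concave in $\mathbb R^p$, and let $n\ge\max\{p,3\}$.*

*(a) [23] If $p=1$, then $\Pr\{|U|>s(\mathbb EU^2)^{1/2}\}\le e^{1-s}$ for $s>0$.*

*(b) [24] If $\mathbb E\|U\|^2>0$, then $\Pr\{\|U\|\le s(\mathbb E\|U\|^2)^{1/2}\}\le Cs$ for $s>0$.*

*(c) [23, Theorem 5.14] If $U$ is isotropic with density $f$, then $f(z)\ge e^{-Cp}\sup f$ whenever $\|z\|\le1/9$.*

*(d) [18] For smooth $g$, $\operatorname{Var}g(U)\le C\log n\,\|\operatorname{Cov}U\|\ \mathbb E\|\nabla g(U)\|^2$.*

*(e) [19] If $U$ is isotropic, stochastic localisation realises it as $\int_0^\infty A_s\,dB_s$. Here $B$ is a standard Brownian motion, and $A_s$ is adapted with $0\preceq A_s\preceq I/s$. Moreover, $\Pr\{\|A_s\|\ge2\}\le e^{-c/s}$ for $0<s\le c/\log^2n$.*

The last lemma is a standard consequence of (c).

**Lemma A4** (Translations) *If $U$ is log-concave in $\mathbb R^p$ with invertible covariance $\Omega$, then $d_{TV}(U,U+v)\le Cp\|\Omega^{-1/2}v\|$ for every $v$.*

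*Proof* We may take $U$ isotropic, with density $f$, and assume that $s=9\|v\|$ lies in $(0,1/2]$. For $\|z\|\le1/9$, log-concavity and Lemma A3(c) give $f((1-s)x+sz)\ge e^{-Cps}f(x)$. The density of $(1-s)U+sz$ is therefore at most $e^{Cps}f$, so its law is within $Cps$ of that of $U$. Apply this with $z=0$ and $z=v/s$, and use the triangle inequality. ∎
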